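\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\rank}{rank}

\title{Distributed Computing with Coding Gain $\Omega(r^{1-\epsilon})$ and Polynomial File Complexity via Low-Rank Binary Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In coded MapReduce on $K$ servers, mapping each subfile at $r$ servers can reduce the shuffle traffic by a factor $r$. The classical scheme with this gain uses $\binom{K}{r}$ subfiles. We show that a polynomial number of subfiles, of degree independent of $r$, gives nearly the same gain. For every $\epsilon>0$ and all $1\le r<K$, we construct a scheme with at most $K^{c_\epsilon}$ subfiles whose communication load is within a factor $O_\epsilon(r^\epsilon)$ of the optimum. For every $\eta>0$, a second scheme has at most $K^{1+\eta}$ subfiles and load $O(r^{-\gamma})$, where $\gamma>0$ depends only on $\eta$. Hence a constant computation load and almost linearly many subfiles suffice for any fixed positive communication load. Both schemes send only XORs of whole intermediate values, and both tolerate $r-1$ full stragglers. We also prove that when $r=K^{o(1)}$, schemes based on identity submatrix covers, or equivalently on placement delivery arrays, have bounded gain at any polynomial number of subfiles. The constants in our schemes are large, so the improvements are asymptotic.
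\end{abstract}

\section{Introduction}

A MapReduce job \cite{mapreduce} cuts a file into $N$ subfiles and distributes them over $K$ servers. The servers \emph{map} the subfiles to intermediate values (IVAs), \emph{shuffle} these values among themselves, and \emph{reduce} them to the outputs. Li, Maddah-Ali, Yu and Avestimehr \cite{LMYA} proved that if each subfile is mapped $r$ times, then the least normalized shuffle traffic is
\[
L^*(r)=\frac1r\left(1-\frac rK\right).
\]
This is $r$ times smaller than the traffic of uncoded shuffling. Their scheme has \emph{file complexity} $N=\binom Kr$, and it cuts each IVA into $r$ further pieces.

Hypercube and resolvable design constructions \cite{WCJ,KR} lower the file complexity to about $(K/r)^{r-1}$, so the degree in $K$ still grows linearly with the gain. Agrawal and Krishnan \cite{AK} describe the map phase by a binary matrix and the shuffle by a cover of its ones with identity submatrices. This is the matrix form of a placement delivery array \cite{PDA,YTC}. Two transmissions per submatrix let them avoid splitting IVAs and withstand stragglers. Their design-based schemes have few subfiles but large $r$, and they ask for schemes that do well in file complexity and in both loads at once. The graphs of Alon, Moitra and Sudakov \cite{AMS}, applied to caching in \cite{STD}, give covers with $N=K$ and polynomial gain, but they need $r$ above $\sqrt K$. As far as we know, no earlier scheme has a gain that grows without bound in $r$, uniformly in $K$, at a fixed polynomial file complexity.

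We construct such schemes. Section \ref{sec:model} fixes the model. In Section \ref{sec:matrices} we replace identity submatrices by a sum of permutation matrices that differs from the identity by a matrix of low rank over $\F_2$. Section \ref{sec:poly} contains our main result: for every $r<K$, at most $K^{c_\epsilon}$ subfiles give load $O_\epsilon(r^\epsilon)L^*(r)$. Section \ref{sec:linear} obtains load $O(r^{-\gamma})$ from $K^{1+\eta}$ subfiles, for a small $\gamma=\gamma(\eta)>0$. Section \ref{sec:converse} proves two converses for polynomial $N$ and $r=K^{o(1)}$. Identity submatrix covers then have bounded gain. Moreover, the factor $r^\epsilon$ cannot be replaced by a constant as long as each IVA is decoded with the help of $O(r)$ local IVAs. Section \ref{sec:stragglers} treats stragglers. Table \ref{tab} compares the schemes.

Several ingredients come from earlier work. The description of linear index codes by rank is due to Bar-Yossef \emph{et al.} \cite{BBJK}, and their decentralization at twice the cost is due to Porter and Wootters \cite{PW}. Our basic block uses the binomial congruence of Frankl and Wilson \cite{FW}, with data in characteristic two and labels modulo an odd number. Different characteristics were played against each other in index coding by Lubetzky and Stav \cite{LS}. XOR circuits with rational address maps appear in the fast address interchange of \cite{LLL}, which builds on OpenAI's integer multiplication algorithm. The main new step here is Lemma \ref{lem:share}. It lets many digits of a server label share one subfile label, and this makes the degree of $N$ independent of $r$.

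\textit{Notation:} We write $[n]=\{1,\dots,n\}$ and $\Z_p$ for the integers modulo $p$, where $p$ need not be prime. Logarithms are to base $2$. Matrix sums, products and ranks are over $\F_2$, and $\otimes$ is the Kronecker product. For a square matrix $M$, $\rho(M)$ denotes its rank divided by its order.

\begin{table*}
\centering
\caption{File complexity and communication load. The constants $a_\epsilon$, $c_\epsilon$ and $\gamma$ do not depend on $K$ or $r$.}
\label{tab}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Scheme} & \textbf{Computation load} & \textbf{Subfiles $N$} & \textbf{Communication load}\\
\hline
Optimal scheme \cite{LMYA} & any $r$ & $\binom Kr$ & $L^*(r)$\\
Resolvable designs \cite{KR} & $r\mid K$, $r\ge2$ & $(K/r)^{r-1}$ & $\frac r{r-1}L^*(r)$\\
Two transmissions per submatrix \cite{AK} & any $r$ & $\binom Kr$ & $\frac{2r}{r+1}L^*(r)$\\
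$(K,k,1)$ block design \cite{AK} & $K-k$ & $\frac{K(K-1)}{k(k-1)}$ & $\frac{2k(k-1)}{K(K-1)}$\\
\hline
Every cover-based scheme (Theorem \ref{thm:cover}) & $r=K^{o(1)}$ & $\le K^d$, $d$ fixed & $\ge(1-o(1))/(\lfloor d\rfloor+1)$\\
\hline
Theorem \ref{thm:poly} & any $r<K$ & $\le K^{c_\epsilon}$ & $\le a_\epsilon\min(r,K-r)^\epsilon L^*(r)$\\
Theorem \ref{thm:linear} & any $r$ & $\le K^{1+\eta}$ & $\le7r^{-\gamma}$\\
\hline
\end{tabular}
\end{table*}

\section{System Model}
\label{sec:model}

We use the model of \cite{LMYA} in the notation of \cite{AK}. There are a set $\cK$ of $K$ servers, a set $\cN$ of $N$ subfiles, and $Q$ output functions, where $\beta=Q/K$ is an integer. Output $q$ is determined by the IVAs $v_{q,f}\in\F_2^T$, $f\in\cN$. A scheme must work for all values of the IVAs.

\subsection{Map Phase}
A \emph{$(K,N,r)$-computing matrix} is a binary matrix $C$ with rows $\cK$, columns $\cN$, and exactly $r$ zeros in each column. Server $k$ maps $f$, and thereby learns $v_{q,f}$ for all $q$, exactly when $C(k,f)=0$. The number $r$ is the \emph{computation load}. We call $C$ \emph{balanced} if no server maps more than $3rN/K$ subfiles, which is three times the average.

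\subsection{Shuffle Phase}
Each server broadcasts messages of fixed length computed from the IVAs it has mapped. The \emph{communication load} $L$ is the total number of broadcast bits divided by $QNT$. The \emph{coding gain} is $(1-r/K)/L$, and it is at most $r$ by \cite{LMYA}.

\subsection{Reduce Phase}
The functions are partitioned among the servers, $\beta$ to each. Every server must recover all IVAs of its functions. We call a scheme \emph{unsplit} if each transmission is an XOR of whole IVAs, and each IVA is recovered as an XOR of transmissions and locally mapped IVAs. An unsplit scheme works for every $T\ge1$.

\section{Low-Rank Binary Matrices and Distributed Computing}
\label{sec:matrices}

We first describe a shuffle by a second binary matrix, indexed by the entries of $C$.

\begin{definition}[Local Matrix]
A matrix $B$ with rows and columns indexed by $\cK\times\cN$ is \emph{local} for $C$ if $B((k,f),(k',f'))=1$ implies $C(k,f')=0$.
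\end{definition}

The next lemma is the argument of \cite[Theorem 4]{PW} in this notation.

\begin{lemma}
\label{lem:shuffle}
Let $C$ be a binary $K\times N$ matrix with a zero in every column, and let $B$ be local for $C$. Then there is an unsplit scheme with map phase $C$ and
\[
L\le\frac{2\rank(I+B)}{KN}.
\]
\end{lemma}
\begin{IEEEproof}
Choose one function of each server, and let $v_{k,f}$ be the IVA of the function of server $k$ on subfile $f$. Since $B$ is local, server $k$ can compute $(Bv)_{k,f}$ for every $f$.

Select rows of $I+B$ that form a basis of its row space. For each selected row $(k,f)$, server $k$ sends $(Bv)_{k,f}$, and some server that maps $f$ sends $v_{k,f}$. The XOR of these two transmissions is $((I+B)v)_{k,f}$. Hence every coordinate of $(I+B)v$ is an XOR of transmissions. For any $f$, server $k$ now obtains
\[
v_{k,f}=((I+B)v)_{k,f}\oplus(Bv)_{k,f}.
\]
Doing this for all $\beta$ functions of each server takes at most $2\beta T\rank(I+B)$ bits.
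\end{IEEEproof}

An \emph{identity submatrix} of $C$ is given by entries $(k_i,f_i)$ such that $C(k_i,f_j)=1$ exactly when $i=j$. Suppose that $S$ identity submatrices partition the ones of $C$. Let $I+B$ have an all-one block for each of them, and zeros elsewhere. Then $B$ is local, and Lemma \ref{lem:shuffle} gives the load $2S/(KN)$ of \cite[Theorem 1]{AK}.

We will construct $B$ first and read off $C$ from it. Let $\cX$ and $\cY$ be finite sets of server labels and subfile labels. A matrix \emph{on $(\cX,\cY)$} has its rows and columns indexed by $\cX\times\cY$.

\begin{definition}[Exchange]
An \emph{exchange} is a permutation $\pi$ of $\cX\times\cY$ for which there is a map $\psi:\cY\to\cX$ such that
\[
\pi(x,y)=(x',y')\quad\Longrightarrow\quad x=\psi(y').
\]
We identify $\pi$ with the matrix whose row $(x,y)$ has a single one, in column $\pi(x,y)$. If $B$ is a sum of exchanges, its \emph{cost} $\tau(B)$ is the least number of terms in such a sum. In particular, $\tau(0)=0$.
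\end{definition}

Thus an exchange writes the old server label into the new subfile label. The simplest example is $(x,y)\mapsto(y,x)$ when $\cX=\cY$.

Both $\tau$ and $\rho$ are subadditive. We regard the Kronecker product of matrices on $(\cX_1,\cY_1)$ and $(\cX_2,\cY_2)$ as a matrix on $(\cX_1\times\cX_2,\cY_1\times\cY_2)$. The Kronecker product of two exchanges is an exchange, so
\begin{equation}
\label{eq:product}
\begin{aligned}
\tau(B_1\otimes B_2)&\le\tau(B_1)\tau(B_2),\\
\rho(M_1\otimes M_2)&=\rho(M_1)\rho(M_2).
\end{aligned}
\end{equation}
If $|\cX_2|=1$, the identity on $(\cX_2,\cY_2)$ is an exchange. We may therefore append unused coordinates to the subfile label without increasing $\tau(B)$ or changing $\rho(I+B)$. We keep the same symbol for the enlarged matrix.

\begin{lemma}
\label{lem:place}
Let $B$ be a sum of at most $r$ exchanges on $(\cX,\cY)$. Put $N=|\cY|$, and suppose that $1\le r\le K\le\min(|\cX|,N)$. Then there are a balanced $(K,N,r)$-computing matrix and a matrix $B'$ local for it, with at most $r$ ones per row, such that
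\[
\frac{\rank(I+B')}{KN}\le\frac{|\cX|}{K}\,\rho(I+B).
\]
\end{lemma}
\begin{IEEEproof}
Take any $\cK\subseteq\cX$ of size $K$ and put $\cN=\cY$. Let $B'$ be the principal submatrix of $B$ on $\cK\times\cN$. The bounds on the rank and the row weights are immediate.

Let $\psi_i$ be the map of the $i$th exchange. Assign subfile $f$ to each server $\psi_i(f)$ that lies in $\cK$. This makes $B'$ local and uses at most $r$ servers per subfile. The $i$th exchange maps $\{x\}\times\cY$ onto $\cX\times\psi_i^{-1}(x)$. Hence $|\psi_i^{-1}(x)|=N/|\cX|$, and each server has received at most $rN/K$ subfiles.

Now list the servers cyclically and cut the list into $N$ consecutive runs of length $r$, one for each subfile. Assign each subfile to further servers from its run until it has exactly $r$ servers. This preserves locality, and a server lies in at most $\lceil rN/K\rceil\le2rN/K$ runs.
\end{IEEEproof}

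It remains to find $B$ such that $\rho(I+B)$ is close to $1/\tau(B)$ and $|\cY|$ is polynomial in $|\cX|$.

\subsection{A matrix for one digit of the server label}
\label{sec:digit}

\begin{lemma}
\label{lem:digit}
Let $p\ge3$ be odd, let $h\ge2$, and let $\ell\ge1$ be a power of two. Put $m=2\ell-1$. There is a sum of exchanges $B$ on
\[
\cX=\Z_p,\qquad\cY=(\Z_h\times\Z_p^h)^m
\]
with $\tau(B)\le\binom m\ell(h-1)^\ell$ and $\rho(I+B)\le\binom m\ell h^{-\ell}$.
\end{lemma}
\begin{IEEEproof}
Write a subfile label as $(b_j,y_j)_{j\in[m]}$. Here $y_j\in\Z_p^h$ has coordinates indexed by $\Z_h$, and $b_j\in\Z_h$ points to one of them. Let $e_i$ be the $i$th unit vector. Since $p$ is odd, $\ell$ is invertible modulo $p$, and we can define
\[
s=\ell^{-1}\Big(x-\sum_{j=1}^m y_j(b_j)\Big),\qquad z_j=y_j+s\,e_{b_j}.
\]
The triple $(s,z,b)$ is a new coordinate system on $\cX\times\cY$. The inverse map is $y_j=z_j-se_{b_j}$, $x=\ell s+\sum_jy_j(b_j)$.

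For $w\in\Z_h^m$, let $\pi_w$ send $(s,z,b)$ to $(s,z,b+w)$. The new subfile label consists of $b'_j=b_j+w_j$ and $y'_j=y_j+se_{b_j}-se_{b'_j}$. Thus $y'_j(b_j)$ equals $y_j(b_j)+s$ if $w_j\ne0$, and equals $y_j(b_j)$ otherwise. If $w$ has Hamming weight exactly $\ell$, it follows that
\[
\sum_jy'_j(b'_j-w_j)=\sum_jy_j(b_j)+\ell s=x.
\]
For fixed $w$, the left side depends only on the new subfile label. So $\pi_w$ is an exchange. Let $B$ be the sum of these $\binom m\ell(h-1)^\ell$ exchanges.

For an $\ell$-subset $U$ of $[m]$, let $J_U$ be the sum of $\pi_w$ over all $w$ with support contained in $U$. This matrix is block diagonal with all-one blocks of order $h^\ell$, so $\rho(J_U)=h^{-\ell}$. A vector $w$ of weight $i\le\ell$ occurs in $\binom{2\ell-1-i}{\ell-1}$ of the matrices $J_U$. By Lucas' theorem, this number is odd exactly when $2\ell-1-i\equiv\ell-1\pmod\ell$, that is, when $i\in\{0,\ell\}$. Therefore
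\[
I+B=\sum_{|U|=\ell}J_U,
\]
which proves the rank bound.
\end{IEEEproof}

\begin{example}
Take $\ell=2$, so that $I+B=J_{\{1,2\}}+J_{\{1,3\}}+J_{\{2,3\}}$. An IVA lies in three blocks, one from each term, and its server adds the three block sums. The wanted IVA appears three times and survives. An IVA with one changed pointer appears twice and cancels. An IVA with two changed pointers appears once, and the server has mapped it.

For odd $K=p\ge3(h-1)^2$, this gives $r=3(h-1)^2$, $N=h^3K^{3h}$ and $L\le6/h^2$. By Theorem \ref{thm:cover} below, identity submatrix covers with these parameters have $L\ge(1-o(1))/(3h+1)$ as $K\to\infty$. This is larger for every fixed $h\ge19$.
\end{example}

In Lemma \ref{lem:digit}, the degree of $|\cY|$ in $|\cX|$ still grows with the gain. To remove this growth we need a finely graded family of such matrices. Fix an integer $A\ge6$ and an odd $p\ge3$, and call a coordinate with values in
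\[
\cZ=\{0,1\}\times\Z_p^{4^A}
\]
a \emph{cell}.

\begin{lemma}
\label{lem:family}
For each integer $u\ge0$ there is a sum of exchanges $G_u$ on $(\Z_p,\cZ^{2u})$, with $G_0=0$, such that
\[
\tau(G_u)\le2^{(1+2/A)u},\qquad\rho(I+G_u)\le2^{A-(1-3/A)u}.
\]
\end{lemma}
\begin{IEEEproof}
For $u<A$ take $G_u=0$. Otherwise let $\ell$ be the largest power of two with $\ell\le u/A$, and put $\alpha=\lfloor u/\ell\rfloor$ and $h=2^\alpha$. Then $A\le\alpha<2A$ and $u-\ell<\ell\alpha\le u$.

Since $h\le4^A$, the set $\Z_h\times\Z_p^h$ is a Cartesian factor of $\cZ^\alpha$. The matrix of Lemma \ref{lem:digit} therefore fits in $(2\ell-1)\alpha\le2u$ cells. Call it $G_u$. Using $\binom m\ell\le4^\ell$ and $\ell\le u/A$, we get
\begin{align*}
\tau(G_u)&\le2^{2\ell+\ell\alpha}\le2^{(1+2/A)u},\\
\rho(I+G_u)&\le2^{2\ell-\ell\alpha}\le2^{3\ell-u}\le2^{-(1-3/A)u},
\end{align*}
as required.
\end{IEEEproof}

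\subsection{Sharing the subfile label among many digits}
\label{sec:share}

Let the server label now have $n$ digits. Applying $G_E$ to each digit would take $2nE$ cells and raise the cost bound to the $n$th power. We use instead the differences $G_u+G_{u-1}$. Such a difference occupies $2u$ cells, and its normalized rank decays exponentially in $u$. We give each digit only the cells that its difference needs, as in a variable-length code. A product of differences that exhausts the $2E$ cells then has rank exponentially small in $E$, however the cells were divided among the digits.

\begin{lemma}
\label{lem:share}
For all integers $n,E\ge0$ there is a sum of exchanges $B_{n,E}$ on $(\Z_p^n,\cZ^{2E})$ with
\begin{align}
\tau(B_{n,E})&\le4^{An}\,2^{(1+3/A)E},\label{eq:cost}\\
\rho(I+B_{n,E})&\le4^{An}\,2^{-(1-4/A)E}.\label{eq:rank}
\end{align}
\end{lemma}
\begin{IEEEproof}
Whenever more cells are present, $G_u$ acts on the first $2u$ of them. For $u\ge1$, put $\Delta_u=G_u+G_{u-1}$, a matrix on $(\Z_p,\cZ^{2u})$. We also have $\Delta_u=(I+G_u)+(I+G_{u-1})$, so Lemma \ref{lem:family} gives
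\begin{equation}
\label{eq:delta}
\tau(\Delta_u)\le2^{1+(1+2/A)u},\quad
\rho(\Delta_u)\le2^{A+2-(1-3/A)u}.
\end{equation}

We use induction on $n$, for all $E$ at once. For $n=0$ there is only one server label. Then $B_{0,E}=I$ is an exchange and both bounds hold. For $n\ge1$ define
\begin{equation}
\label{eq:recursion}
B_{n,E}=\sum_{u=1}^E\Delta_u\otimes B_{n-1,E-u}.
\end{equation}
In the $u$th term, $\Delta_u$ acts on the first digit and the first $2u$ cells. The second factor acts on the other $n-1$ digits and the last $2(E-u)$ cells. All terms are thus sums of exchanges on the same pair $(\Z_p^n,\cZ^{2E})$.

Note that $\sum_{u\ge1}2^{-u/A}=1/(2^{1/A}-1)\le2A$. By \eqref{eq:product}, \eqref{eq:delta} and the induction hypothesis,
\[
\tau(B_{n,E})\le4^{A(n-1)}2^{(1+3/A)E}\cdot2\sum_{u\ge1}2^{-u/A}.
\]
Since $4A\le4^A$, this proves \eqref{eq:cost}.

For the rank, the sum $\sum_{u=1}^E\Delta_u\otimes I$ telescopes to $G_E\otimes I$. Hence
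\[
I+B_{n,E}=(I+G_E)\otimes I+\sum_{u=1}^E\Delta_u\otimes(I+B_{n-1,E-u}).
\]
By Lemma \ref{lem:family}, \eqref{eq:product}, \eqref{eq:delta} and the induction hypothesis, $\rho(I+B_{n,E})$ is at most
\[
4^{A(n-1)}2^{-(1-4/A)E}\Big(2^A+2^{A+2}\sum_{u\ge1}2^{-u/A}\Big).
\]
The last factor is at most $2^A(1+8A)$, which is at most $4^A$ for $A\ge6$. This proves \eqref{eq:rank}.
\end{IEEEproof}

\subsection{Schemes with polynomial file complexity}
\label{sec:poly}

When $E$ is a large constant multiple of $n$, the bounds \eqref{eq:cost} and \eqref{eq:rank} are nearly reciprocal. The subfile label is then only a constant factor longer than the server label. This gives our main result.

\begin{theorem}
\label{thm:poly}
For every $0<\epsilon\le1$ there are constants $c_\epsilon=2^{O(1/\epsilon)}$ and $a_\epsilon=2^{O(1/\epsilon^2)}$ with the following property. For all integers $1\le r<K$, there are a balanced $(K,N,r)$-computing matrix and an unsplit scheme for it with
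\[
N\le K^{c_\epsilon},\qquad L\le a_\epsilon\min(r,K-r)^\epsilon\,L^*(r).
\]
In particular, the coding gain is at least $r^{1-\epsilon}/a_\epsilon$.
\end{theorem}
\begin{IEEEproof}
Put $A=\lceil12/\epsilon\rceil$, $a_0=2^{A^2}$ and $c_0=8A^24^A$. We first show that for all $1\le r\le K$ there is a balanced $(K,N,r)$-computing matrix with a local matrix $B'$ such that
\begin{equation}
\label{eq:base}
N\le K^{c_0},\qquad\rank(I+B')\le a_0r^{\epsilon-1}KN.
\end{equation}
Let $n=\lfloor\log r/(A^2+5A)\rfloor$ and $E=A^2n$.

Suppose that $n\ge1$, and let $p$ be the least odd integer with $p\ge K^{1/n}$. As $K^{1/n}\ge2$, we have $p\ge3$ and $K\le p^n\le2^nK\le K^2$. Lemma \ref{lem:share} gives
\[
\tau(B_{n,E})\le2^{(A^2+5A)n}\le r,\quad
\rho(I+B_{n,E})\le2^{-(A^2-6A)n}.
\]
The number $N=|\cZ|^{2E}$ satisfies
\[
K\le N\le\big(p^{2\cdot4^A}\big)^{2A^2n}\le K^{c_0}.
\]
By Lemma \ref{lem:place},
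\[
\frac{\rank(I+B')}{KN}\le2^n2^{-(A^2-6A)n}\le2^{-(A^2-7A)n}.
\]
If $n=0$, the same bound follows from Lemma \ref{lem:place} with $\cX=\cY=[K]$ and $B=0$. In both cases $n>\log r/(A^2+5A)-1$, so
\[
2^{-(A^2-7A)n}\le a_0r^{-(A-7)/(A+5)}\le a_0r^{\epsilon-1}.
\]
This proves \eqref{eq:base}.

If $r\le K/2$, Lemma \ref{lem:shuffle} now gives $L\le2a_0r^{\epsilon-1}\le4a_0r^\epsilon L^*(r)$.

Suppose that $r>K/2$, and put $s=K-r$. Partition the servers into $m=\lfloor K/(2s)\rfloor\ge K/(4s)$ groups, each of size between $2s$ and $4s$. Apply \eqref{eq:base} to $4s$ servers with computation load $s$. We obtain a computing matrix with $N_0\le(4s)^{c_0}$ columns and a local matrix $B_0$ with $R:=\rank(I+B_0)\le4a_0s^\epsilon N_0$.

Give each group its own $N_0$ subfiles and a copy of this computing matrix, restricted to as many rows as the group has servers. Each column still has at least $s$ ones. Change ones to zeros until it has exactly $s$. Let all servers outside the group map all these subfiles. The result is a $(K,mN_0,r)$-computing matrix, which is balanced because $r>K/2$.

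Let $\Omega_i$ be the set of pairs whose server and subfile both belong to group $i$. Factor the corresponding principal submatrix of $I+B_0$ as $V_iW_i$, with inner dimension $R$. Define $M$ to have the block $V_iW_j$ on $\Omega_i\times\Omega_j$ for all $i,j$, and zeros elsewhere. Then $\rank M\le R$. The matrix $I+M$ is local. Indeed, on $\Omega_i\times\Omega_i$ it agrees with $B_0$, and each of its other ones joins a row $(k,f)$ to a column $(k',f')$ with $k$ and $f'$ in different groups. Lemma \ref{lem:shuffle} gives
\[
L\le\frac{2R}{KmN_0}\le\frac{32a_0s^{1+\epsilon}}{K^2}\le32a_0s^\epsilon L^*(r).
\]
Finally, $mN_0\le K(2K)^{c_0}\le K^{2c_0+1}$. So $a_\epsilon=32a_0$ and $c_\epsilon=2c_0+1$ work in both cases.
\end{IEEEproof}

\begin{remark}
The same matrices apply to coded caching \cite{MN}. Before the padding in Lemma \ref{lem:place}, each user stores at most a fraction $r/K$ of the packet indices. Let $v_{k,f}$ be packet $f$ of the file requested by user $k$, and let the central server send $((I+B')v)_{k,f}$ for each basis row $(k,f)$. By \eqref{eq:base}, uncoded placement at cache fraction $r/K$ achieves rate at most $a_0Kr^{\epsilon-1}$ with at most $K^{c_0}$ packets per file.
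\end{remark}

\subsection{Schemes with almost linear file complexity}
\label{sec:linear}

Swapping a digit of the server label with a digit of the subfile label needs no cells. Such swaps underlie the construction in \cite[Section 2.2]{AMS}. We show that, up to a matrix of low rank, they can handle all but a small fraction of the digits. The proof is a degree truncation of the kind used in \cite{CLP,AW}.

On $(\Z_p^n,\Z_p^n)$, let $\sigma_i$ swap $x_i$ and $y_i$, and put $\sigma_U=\prod_{i\in U}\sigma_i$.

\begin{lemma}
\label{lem:swap}
For integers $1\le D\le n$, there is a family $\cU$ of subsets of $[n]$, each of size at most $D$, such that
\[
\rho\Big(I+\sum_{U\in\cU}\sigma_{[n]\setminus U}\Big)\le2e^{-D^2/(2n)}.
\]
\end{lemma}
\begin{IEEEproof}
Put $\nu_V=\prod_{i\in V}(I+\sigma_i)$, so that $\sigma_{[n]}=\sum_{V\subseteq[n]}\nu_V$. Expanding the products gives $\sum_{|V|\le D}\nu_V=\sum_{U\in\cU}\sigma_U$ for some family $\cU$ of sets of size at most $D$. Then
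\[
I+\sum_{U\in\cU}\sigma_{[n]\setminus U}=\sigma_{[n]}M,\qquad M=\sum_{|V|>D}\nu_V.
\]

Choose the following graded basis of $\F_2^{\Z_p\times\Z_p}$. For $0\le i<j<p$, take $e_{ij}$ with degree $-1$ and $e_{ij}+e_{ji}$ with degree $1$. Also take each $e_{ii}$, with degree $0$. The identity plus the swap sends each basis vector of degree $-1$ to one of degree $1$, and sends the others to zero.

Grade the $n$-fold product basis by the sum of the degrees. Then $\nu_V$ either annihilates a basis vector or raises its degree by $2|V|$. So $M$ sends every basis vector of degree greater than $-D$ into the span of those of degree greater than $D$. Hence $\rho(M)$ is at most the fraction of basis vectors whose degree has absolute value at least $D$. The degree of a uniformly random basis vector is a sum of $n$ independent variables of mean zero in $[-1,1]$. Hoeffding's inequality gives the claim.
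\end{IEEEproof}

We now handle the digits in $U$ with Lemma \ref{lem:share}.

\begin{theorem}
\label{thm:linear}
For every $0<\eta\le1$ there is $\gamma>0$ with the following property. For all integers $1\le r\le K$, there are a balanced $(K,N,r)$-computing matrix and an unsplit scheme for it with
\[
N\le K^{1+\eta},\qquad L\le7r^{-\gamma}.
\]
\end{theorem}
\begin{IEEEproof}
Choose a positive integer $j$ with $2^{19}(j+19)\le\eta2^j/3$. Then $j\ge19$. Put
\[
\lambda=2^j,\quad\Gamma=(2j+3)\lambda,\quad\gamma=\frac1{4\lambda\Gamma},\quad
D=\Big\lfloor\frac{\log r}\Gamma\Big\rfloor.
\]
Since $6e^{-D/(4\lambda)}\le6e^{1/(4\lambda)}r^{-\gamma}\le7r^{-\gamma}$, it suffices to achieve $L\le6e^{-D/(4\lambda)}$. If $D=0$, use Lemmas \ref{lem:shuffle} and \ref{lem:place} with $\cX=\cY=[K]$ and $B=0$.

Let $D\ge1$. Put $n=\lambda D$, $E=2(j+19)D$ and $A=8$. Let $p$ be the least odd integer with $p\ge K^{1/n}$. We have $K^{1/n}\ge2^{\Gamma/\lambda}=8\lambda^2$, and so
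\begin{equation}
\label{eq:round}
K\le p^n\le K\Big(1+\frac1{4\lambda^2}\Big)^n\le Ke^{D/(4\lambda)}.
\end{equation}

Take $\cX=\Z_p^n$ and $\cY=\Z_p^n\times\cZ^{2E}$. The family of Lemma \ref{lem:swap} has $|\cU|\le(e\lambda)^D\le2^{(j+2)D}$. For $U\in\cU$, let $B_U$ act as $B_{|U|,E}$ on the server digits in $U$ and the cells, and as the identity on all other coordinates. Define
\[
B=\sum_{U\in\cU}\sigma_{[n]\setminus U}B_U.
\]
Each term is a Kronecker product of three factors: the swap on the digits outside $U$, the matrix $B_{|U|,E}$, and the identity on the subfile digits in $U$. The first and third factors are exchanges. By \eqref{eq:product} and \eqref{eq:cost},
\[
\tau(B)\le|\cU|\,2^{16D+2E}\le2^{(5j+94)D}\le2^{\Gamma D}\le r.
\]
Moreover,
\[
I+B=\Big(I+\sum_{U\in\cU}\sigma_{[n]\setminus U}\Big)
+\sum_{U\in\cU}\sigma_{[n]\setminus U}(I+B_U).
\]
Lemma \ref{lem:swap} and \eqref{eq:rank} therefore give
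\begin{align*}
\rho(I+B)&\le2e^{-D/(2\lambda)}+|\cU|\,2^{16D-E/2}\\
&\le2e^{-D/(2\lambda)}+2^{-D}\le3e^{-D/(2\lambda)}.
\end{align*}
Lemmas \ref{lem:shuffle} and \ref{lem:place}, with \eqref{eq:round}, yield $L\le6e^{-D/(4\lambda)}$.

It remains to count the subfiles. Since $|\cZ|\le p^{2^{17}}$,
\[
N\le p^{n+2^{19}(j+19)D}\le(p^n)^{1+\eta/3}.
\]
Also $e^{D/(4\lambda)}\le2^D\le K^{1/\Gamma}\le K^{\eta/3}$. By \eqref{eq:round}, $N\le K^{(1+\eta/3)^2}\le K^{1+\eta}$.
\end{IEEEproof}

Thus any fixed positive load is reached with at most $K^{1+\eta}$ subfiles and a computation load that does not grow with $K$. The exponent $1$ cannot be lowered. At least $K-rN$ servers map nothing and must recover all their IVAs from the transmissions alone. Every scheme therefore has $L\ge1-rN/K$.

\subsection{Lower bounds at polynomial file complexity}
\label{sec:converse}

Call a sequence of entries $(k_1,f_1),\dots,(k_g,f_g)$ a \emph{$g$-chain} if $C(k_i,f_i)=1$ for all $i$ and $C(k_i,f_j)=0$ for all $i<j$. Any $g$ ones of an identity submatrix form a $g$-chain. The next lemma adapts the entropy argument of \cite[Section 3.2]{AMS}. See \cite{CHWW} for other bounds on placement delivery arrays of a given size.

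\begin{lemma}
\label{lem:chain}
Let $g\ge2$. Every $(K,N,r)$-computing matrix has a set $\Omega$ of at most $g\,r^{g/2}N^{1+1/(g-1)}$ entries that meets every $g$-chain.
\end{lemma}
\begin{IEEEproof}
Take a maximal family of $g$-chains no two of which share an entry. Let $P$ be its size and $\Omega$ its union. We may assume $P\ge1$. Let $(X_i,Y_i)_{i\in[g]}$ be a uniformly random member of the family.

Each entry determines its chain, so $H(X_i\mid Y_i)\ge\log(P/N)$. For $j<i$, server $X_j$ maps $Y_i$, so $H(X_j\mid Y_i)\le\log r$. Therefore
\begin{align*}
H(X_i\mid X_1,\dots,X_{i-1})&\ge H(X_i\mid Y_i)-\sum_{j<i}H(X_j\mid Y_i)\\
&\ge\log(P/N)-(i-1)\log r.
\end{align*}
Conditioning on $Y_g$ shows that
\[
H(X_1,\dots,X_{g-1})\le\log N+(g-1)\log r.
\]
The chain rule now gives $(P/N)^{g-1}\le Nr^{g(g-1)/2}$, and $|\Omega|=gP$.
\end{IEEEproof}

In the next two theorems, $d\ge1$ is fixed, $K\to\infty$, $r=K^{o(1)}$ and $N\le K^d$. Put $g=\lfloor d\rfloor+2$. Then $d/(g-1)<1$, so $|\Omega|=o(KN)$. Hence $(1-o(1))KN$ ones of $C$ lie outside $\Omega$, and they contain no $g$-chain.

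Call a scheme \emph{cover-based} if it covers the ones of $C$ by identity submatrices and spends at least $\beta T$ bits separately on each. This includes the schemes of \cite{LMYA,KR,AK,YTC} in the present model.

\begin{theorem}
\label{thm:cover}
Fix $d\ge1$, and let $K\to\infty$ with $r=K^{o(1)}$ and $N\le K^d$. Every cover-based scheme has
\[
L\ge\frac{1-o(1)}{\lfloor d\rfloor+1}.
\]
\end{theorem}
\begin{IEEEproof}
An identity submatrix has at most $g-1$ ones outside $\Omega$. A cover thus needs $S\ge(1-o(1))KN/(g-1)$ submatrices, and $L\ge S/(KN)$.
\end{IEEEproof}

For constant $r$ and $N\le K^{1+\eta}$ with $\eta<1$, covers therefore have gain at most $2+o(1)$. Theorem \ref{thm:linear} gives any desired gain in the same regime, once the constant $r$ is large enough.

Our second bound allows nonlinear codes. Take $Q=K$. Say that a scheme has \emph{read complexity} $t$ if each missing IVA is recovered from the transmissions and a fixed set of at most $t$ locally mapped IVAs. The optimal scheme of \cite{LMYA} has read complexity $r$. By Lemmas \ref{lem:shuffle} and \ref{lem:place}, so do the scheme of Theorem \ref{thm:linear} and, for $r\le K/2$, that of Theorem \ref{thm:poly}.

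We use a theorem of Shearer \cite{Shearer}. For each $\omega\ge4$ there is $c>0$ such that, for all sufficiently large $\Delta$, every $n$-vertex graph with degrees at most $\Delta$ and no clique of size $\omega$ has an independent set of size at least $cn\log\Delta/(\Delta\log\log\Delta)$.

\begin{theorem}
\label{thm:read}
For each $d\ge1$ there are $b_d>0$ and $t_d$ such that the following holds. Let $K\to\infty$ with $Q=K$, $r=K^{o(1)}$ and $N\le K^d$. For large $K$, every scheme with read complexity $t\ge t_d$ has
\[
L\ge\frac{b_d\log t}{t\log\log t}.
\]
In particular, if $t=O(r)$ and $r\to\infty$, then $L/L^*(r)\to\infty$.
\end{theorem}
\begin{IEEEproof}
Take the ones of $C$ outside $\Omega$ as vertices. For large $K$ there are at least $KN/2$ of them. Draw an arc from $(k,f)$ to $(k',f')$ if server $k$ reads $v_{k',f'}$ to recover $v_{k,f}$. Such an arc implies $C(k,f')=0$.

Every tournament on $2^{g-1}$ vertices contains a transitive one on $g$ vertices, which here would be a $g$-chain. So the underlying undirected graph has no clique of size $2^{g-1}$. Its average degree is at most $2t$. Deleting the vertices of degree greater than $4t$ leaves at least $KN/4$ vertices. Shearer's theorem gives an independent set of size at least $b_dKN\log t/(t\log\log t)$.

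Set all IVAs outside this independent set to zero. The transmissions alone then determine all IVAs in the set, so they contain at least $T$ bits for each of its members. Dividing by $KNT$ gives the bound.
\end{IEEEproof}

\section{Extension to Stragglers}
\label{sec:stragglers}

We use the full straggler model of \cite{YWYT,AK}. The map assignment is fixed in advance, and an arbitrary set of $K-\kappa$ servers then fails. This set is known when the shuffle starts. The $Q$ functions are divided equally among the $\kappa$ survivors, where $\kappa$ divides $Q$. Let $L(\kappa)$ be the largest load over all sets of survivors. No scheme tolerates $r$ failures, since they may remove all copies of a subfile.

\begin{theorem}
\label{thm:stragglers}
The computing matrices of Theorems \ref{thm:poly} and \ref{thm:linear} admit unsplit schemes for every set of $K-\kappa\le r-1$ full stragglers. The load $L(\kappa)$ is at most $K/\kappa$ times the bound in the respective theorem.
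\end{theorem}
\begin{IEEEproof}
In each case the stated bound is an upper bound on $2\rank(I+B)/(KN)$ for a local matrix $B$. Delete the rows of $C$ that belong to stragglers. Every column retains a zero. The principal submatrix $\widetilde B$ of $B$ on the remaining entries is local, and $\rank(I+\widetilde B)\le\rank(I+B)$. Lemma \ref{lem:shuffle}, applied to the $\kappa$ survivors, gives $L(\kappa)\le2\rank(I+B)/(\kappa N)$.
\end{IEEEproof}

For $K-\kappa\le r-1$ and unrestricted file complexity, the optimal load is \cite{YWYT}
\[
\Big(1-\frac rK\Big)\sum_{i=r+\kappa-K}^{\min(r,\kappa-1)}\frac1i\,
\frac{\binom ri\binom{K-r-1}{\kappa-i-1}}{\binom{K-1}{\kappa-1}}.
\]
The sum is a weighted average of values $1/i\ge1/r$, so this load is at least $L^*(r)$. If $r\le K/2$, then $K/\kappa\le2$. In that range, a single map assignment with at most $K^{c_\epsilon}$ subfiles is within a factor $2a_\epsilon r^\epsilon$ of the optimum for every admissible number of stragglers.

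\section{Conclusion}

Polynomial file complexity, with degree depending only on $\epsilon$, is enough for coding gain $\Omega_\epsilon(r^{1-\epsilon})$ at every computation load. Almost linear file complexity is enough for a gain that is a small power of $r$. Neither result requires splitting IVAs, and identity submatrix covers cannot give such gains when $r=K^{o(1)}$.

Our constants are far too large for present clusters. A server may also have to combine many transmissions to recover one IVA, and we have not balanced the transmissions among the servers. Two questions remain open. Can one fixed polynomial in $K$ give gain $r^{1-o(1)}$ for all $r$? Can $N=O(K)$ give an arbitrarily large gain at a computation load independent of $K$?

\end{document}
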